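# Trading Time for Rotor Margin: Predictive Tracking of Saturated Quadcopter Trajectories with Formal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a quadcopter can track references that keep every rotor saturated, provided that it may fall behind schedule by a finite time. The vehicle is a rigid body with individual rotor limits, optional first-order motor lag, and linear drag in the world frame. The reference may be any bounded feasible trajectory whose mean rotor command stays away from its limits in an averaged sense. This includes every periodic trajectory that commands a nonzero torque. For arbitrary inertia, a start-up maneuver followed by an explicit predictive law gives exponential convergence to a delayed copy of the reference from every initial state. After start-up, a disturbance with a small known bound $\delta$ costs $O(\delta)$ in accuracy and speed. Under an explicit gyroscopic condition, which always holds when two principal moments agree, a box-constrained quadratic MPC with sufficiently fast sampling and a sufficiently long horizon also gives local exponential and input-to-state stability. Analytical case studies show that neither the delay nor either condition can be dropped in general.

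*Keywords:* Model predictive control, rotor saturation, time scaling, exponential stability, quadcopter.

## 1 Introduction

Quadcopters are increasingly flown at the limits of their actuators. Minimum-time planners return trajectories along which individual rotors are saturated most of the time [5], which leaves no obvious authority for feedback. In practice, either the trajectory is planned with reduced limits, or a contouring controller chooses the progress along the path online [6, 7]. Recursive feasibility of one contouring scheme is established in [8].

Controllers with stability proofs rely on a margin. Izadi et al. [1], building on [2], seek a controller that combines preview, constraint handling, real-time computation and a stability guarantee. Their model predictive control (MPC) strategy uses the time-varying thrust that the reference leaves unused, and it achieves uniform almost global asymptotic stability. The unused thrust must be bounded away from zero, and the torque is unconstrained. A related cascade with semi-global guarantees appears in [3]. The controller in [4] respects both thrust and torque limits, for references that satisfy them strictly. In [9], bang-bang trajectories are corrected over a finite horizon by moving their switching times. These results leave open whether sustained tracking needs a margin when the limits are those of the individual rotors.

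We show that the margin can be replaced by a delay. We consider bounded references that satisfy the averaged condition (3) below, which allows every rotor to be saturated at almost every instant. The contributions are as follows.

(i) For arbitrary inertia, every such reference can be tracked exponentially from every initial state, up to a finite delay. After start-up, small disturbances of known size cause a proportional loss of accuracy and speed (Theorem 1).

(ii) Under the gyroscopic condition (13), an MPC without terminal ingredients is locally exponentially and input-to-state stabilizing, for fast sampling and long horizons (Theorem 2). It solves one box-constrained quadratic program (QP) per sample. A start-up maneuver makes the nominal guarantee global.

(iii) For a class of standard quadcopters, there is a periodic reference on which every controller that keeps to the schedule has error at least of order $\sqrt\delta$ under a constant disturbance of size $\delta$. Similar bounds show that neither (3) nor (13) can be omitted (Theorem 3).

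The mechanism is dynamic similarity. Without drag, a larger and slower copy of a trajectory needs the same total thrust and less torque, so every rotor moves toward the mean of all rotors. The authority released in this way suffices to change the scale of the copy at an exponential rate. The scale can therefore grow until it absorbs a tracking error, and then shrink back to that of the reference.

Slowing down to release torque is classical for fully actuated manipulators [10, 11]. Spatial and temporal scaling is used in quadcopter planning [13], and a free path parameter is known to remove other performance limitations [12]. Our use of one-sided inputs is related to Brammer's theory [14], and the horizon estimate follows [15]. The new step is to turn similarity into feedback authority for a saturated, underactuated vehicle.

Section 2 collects preliminaries, and Section 3 states the model and the problem. Section 4 develops the similarity argument, and Section 5 treats arbitrary inertia. Sections 6 and 7 present the MPC and its stability proof. Section 8 contains the case studies, and Section 9 concludes.

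## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, the unit vectors of $\mathbb R^3$ are $e_1,e_2,e_3$, and $S(a)b=a\times b$. The vector of ones in $\mathbb R^n$ is $\mathbf 1$, and $f^\circ=\frac1n\mathbf 1\mathbf 1^\top f$ replaces each entry of $f$ by the mean.

The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the vehicle and on the bounds defining the class of references. In the sampled-data estimates they may also depend on the sampling period and the weights.

We use three standard facts.

**(F1)** If $A_i\to A$ and $b_i\to b$ weak-$*$ in $L^\infty(0,L)$, and the initial values converge, then the solutions of $y'=A_iy+b_i$ converge uniformly to the solution of $y'=Ay+b$. This follows from the Arzelà–Ascoli theorem and uniqueness.

**(F2)** An absolutely continuous function that vanishes on a measurable set has zero derivative almost everywhere on that set.

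**(F3)** A controllable linear time-invariant system with no eigenvalue in the open right half-plane can be steered from any state to zero in finite time with arbitrarily small inputs [16, Section 3.6]. For a fixed input bound, the time is bounded on bounded sets of initial states.

Let $J\succ0$ have principal moments $J_1\le J_2\le J_3$, and define $E(\omega)=J^{-1}(J\omega\times\omega)$. In principal axes,
$$
E(\omega)=(\iota_1\omega_2\omega_3,\ \iota_2\omega_1\omega_3,\ \iota_3\omega_1\omega_2),
$$
$$
\iota_1=\frac{J_2-J_3}{J_1},\qquad \iota_2=\frac{J_3-J_1}{J_2},\qquad \iota_3=\frac{J_1-J_2}{J_3}.
$$
Put $c_E=\max_i|\iota_i|$ and $\chi=\sqrt{\iota_1\iota_3}$. Then $\|E(\omega)\|\le c_E\|\omega\|^2$, and $\chi=0$ exactly when two moments agree. The Jacobian satisfies $\partial E(\omega)\omega=2E(\omega)$.

**Lemma 1.** *If $\|\omega(s)\|\le\Omega$, the solutions of $y'=\partial E(\omega(s))y$ satisfy $\|y(s)\|\le C(1+s)\mathrm e^{\chi\Omega s}\|y(0)\|$ for $s\ge0$.*

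**Proof.** For distinct moments, $P=\sum_i y_i^2/|\iota_i|$ satisfies $P'=-4\omega_2y_1y_3\le2\chi\Omega P$. If $J_1=J_2$, then $\iota_3=0$ and $\iota_1=-\iota_2$. Hence $y_3$ is constant, and $\|(y_1,y_2)\|$ grows at rate at most $c_E\Omega|y_3|$. The case $J_2=J_3$ is symmetric. ∎

## 3 Dynamics and Problem Setup

In North-East-Down coordinates, a vehicle with $n\ge4$ parallel rotors is described by
$$
\begin{aligned}
\dot p&=v, &\dot v&=ge_3-TRe_3-Dv+d_v,\\
\dot R&=RS(\omega), &\dot\omega&=E(\omega)+Gf+d_\omega,\\
T&=\mathbf 1^\top f, & t_m\dot f&=u-f+t_md_f .
\end{aligned}\tag{1}
$$
Here $f\in\mathbb R^n$ contains the mass-normalized rotor thrusts, $JGf$ is the torque, $D\succeq0$ is diagonal, and $d=(d_v,d_\omega,d_f)$ is a measurable disturbance. The motor time constant is $t_m\ge0$. If $t_m=0$, then $f=u$, and $f$ is omitted from all state vectors. The commands are limited by
$$
u(t)\in\mathbb U=[f_{\min},f_{\max}]^n,\qquad 0\le f_{\min}<f_{\max}. \tag{2}
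$$

We assume that $G\mathbf 1=0$ and $\operatorname{rank}G=3$. Let $\kappa>0$ be the radius of the largest ball about the origin contained in $G\mathbb U$. Whenever we select a command with a prescribed value of $Gu$ in this ball, we take the one of least norm.

Compared with [1], this model adds rotor limits and motor lag, and it omits the aerodynamic and rotor gyroscopic torques. Remark 1 addresses small terms of that kind.

A reference $(\bar x,\bar u)$ is a solution of (1) on $[0,\infty)$ with $d=0$, measurable $\bar u\in\mathbb U$, and $\bar f\in\mathbb U$. Its time variable is denoted by $s$, and a prime means $d/ds$. Write $\bar z=\bar Re_3$ and
$$
m(s)=\min\Big\{\tfrac1n\mathbf 1^\top\bar u(s)-f_{\min},\ f_{\max}-\tfrac1n\mathbf 1^\top\bar u(s)\Big\}.
$$
For positive $M,\Omega,L,\epsilon_0$, let $\mathcal R$ be the class of references such that $\|\bar p\|,\|\bar v\|\le M$, $\|\bar\omega\|\le\Omega$, and
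$$
\int_s^{s+L}m(\tau)\,d\tau\ge\epsilon_0\qquad\text{for all }s\ge0. \tag{3}
$$

Condition (3) requires no margin on any rotor, because $m=0$ only when *all rotors are commanded to the same limit*. For instance, three commands at $f_{\max}$ and one at $f_{\min}$ give $m=(f_{\max}-f_{\min})/4$. Every periodic reference for which $G\bar u$ is not almost everywhere zero belongs to some class $\mathcal R$. Bang-bang commands, inverted flight and intervals of zero thrust are allowed.

The class $\mathcal R$ is invariant under forward time shifts. It is also sequentially compact for locally uniform convergence of states and weak-$*$ convergence of commands. Indeed, the states are bounded and uniformly Lipschitz, (1) is affine in $u$, and (3) passes to the limit because $m$ is a minimum of affine functions of $\bar u$.

The controller reads the reference at a *clock* $s(t)$ with $s(0)=0$ and $0\le\dot s\le1$. With barred quantities evaluated at $s(t)$, the error is
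$$
\tilde x=(p-\bar p,\ v-\bar v,\ \xi,\ \omega-\bar\omega,\ f-\bar f),\qquad R=\mathrm e^{S(\xi)}\bar R,\quad\|\xi\|\le\pi .
$$

**Problem 1.** Given a reference in $\mathcal R$, find commands satisfying (2) and a clock such that, for $d=0$ and every initial state with $f(0)\in\mathbb U$, both $\tilde x(t)\to0$ and $t-s(t)\to\Delta<\infty$ exponentially.

Since $\bar x$ is Lipschitz, the state then approaches $\bar x(t-\Delta)$ exponentially. Thus the reference is asymptotically flown at its full speed.

## 4 Controller Design

### 4.1 Error dynamics

Except during start-up, we take $dt/ds=1+a$, where the *delay rate* $a\in[0,1]$ is an additional input. Put $\tilde u=u-\bar u$. Using
$$
(R\bar R^\top)'=R\bar R^\top S\big(\bar R((1+a)\omega-\bar\omega)\big),
$$
we obtain, for $\|\tilde x\|\le1$,
$$
\tilde x'=A\tilde x+(1+a)(B_u\tilde u+\hat d)+a\bar x'+O\big(\|\tilde x\|(\|\tilde x\|+\|\tilde u\|+a)\big). \tag{4}
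$$
Here $\hat d=(0,d_v,0,d_\omega,d_f)$, and $\bar x'$ stands for $(\bar v,\bar v',\bar R\bar\omega,\bar\omega',\bar f')$. The linear model $y'=Ay+B_u\tilde u+a\bar x'$ reads
$$
\begin{aligned}
y_p'&=y_v+a\bar v,\\
y_v'&=-Dy_v-\bar T\,y_R\times\bar z-(\mathbf 1^\top y_f)\bar z+a\bar v',\\
y_R'&=\bar R(y_\omega+a\bar\omega),\\
y_\omega'&=\partial E(\bar\omega)y_\omega+Gy_f+a\bar\omega',\\
t_my_f'&=\tilde u-y_f+a(\bar u-\bar f).
\end{aligned}\tag{5}
$$
Its coefficients are bounded uniformly over $\mathcal R$. Let $\Phi$ be the transition matrix of $A$.

We call $(\tilde u,a)$ *admissible of size* $\Gamma$ if $0\le a\le\Gamma$ and $\tilde u\in\Gamma(\mathbb U-\bar u)$ almost everywhere. These sets increase with $\Gamma$, and size at most one implies (2).

### 4.2 The similarity direction

Suppose for a moment that $D=0$ and $t_m=0$. For a constant $\varrho<1$, the curves $p(t)=\varrho^{-2}\bar p(\varrho t)$ and $R(t)=\bar R(\varrho t)$ solve (1) with $f=\varrho^2\bar f+(1-\varrho^2)\bar f^\circ$. The next lemma is the infinitesimal form of this observation, and it holds with drag and motor lag.

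Let $\phi'=-D\phi+\bar v$ with $\phi(0)=\bar p(0)$, and define
$$
\begin{aligned}
\zeta&=\big(\bar p+\phi,\ \bar v-D\phi,\ 0,\ -\bar\omega,\ 2(\bar f^\circ-\bar f)\big),\\
\upsilon&=2(\bar u^\circ-\bar u)+(\bar f-\bar u).
\end{aligned}\tag{6}
$$

**Lemma 2.** *The function $\zeta$ is bounded uniformly over $\mathcal R$ and solves (5) with $\tilde u=\upsilon$ and $a=1$.*

**Proof.** We have $(\phi-\bar p)'=-D(\phi-\bar p)-D\bar p$ with zero initial value. Hence each component of $\phi-\bar p$ is bounded by $M$, and $\zeta$ is bounded.

The first three equations of (5) follow from $\zeta_v=\phi'$, $\mathbf 1^\top\zeta_f=0$ and $\zeta_\omega=-\bar\omega$. Since $G\bar f^\circ=0$, the right side of the fourth is $-2E(\bar\omega)-2G\bar f+\bar\omega'=-\bar\omega'$. Both sides of the fifth equal $2(\bar u^\circ-\bar u)-\zeta_f$. ∎

### 4.3 Converting delay into control authority

Divide the reference time into windows $[jL,(j+1)L]$, and put $\Phi_j=\Phi((j+1)L,jL)$. Define
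$$
F_j(s)=\Phi((j+1)L,s)B_u(s),\qquad \mathcal G_j=\int_{jL}^{(j+1)L}m\,F_jF_j^\top ds .
$$

**Lemma 3.** *There is $c>0$ such that $\mathcal G_j\succeq cI$ for all $j$ and all references in $\mathcal R$.*

**Proof.** See Appendix A. ∎

For positive numbers $\theta_j$, define the residual $r_j=y(jL)-\theta_j\zeta(jL)$.

**Lemma 4.** *There are $c_0>0$ and $\varsigma\in(0,\frac12]$ with the following property. If $|\theta_{j+1}-\theta_j|\le\varsigma\theta_j$ and $\|b_j\|\le c_0\theta_j$, then on window $j$ the input*
$$
\begin{aligned}
a&=\theta_j,\qquad \tilde u=\theta_j\upsilon+\eta,\\
\eta&=mF_j^\top\mathcal G_j^{-1}\big(b_j+(\theta_{j+1}-\theta_j)\zeta((j+1)L)\big)
\end{aligned}\tag{7}
$$
*is admissible of size $3\theta_j$, and (5) gives*
$$
r_{j+1}=\Phi_jr_j+b_j. \tag{8}
$$

**Proof.** Equation (8) follows from Lemma 2 and variation of constants. Lemmas 2 and 3 give $\|\eta\|\le C(c_0+\varsigma)\theta_jm$. Choose $c_0$ and $\varsigma$ so that this is at most $2\theta_jm$. Then $u^\dagger=\bar u^\circ+\eta/(2\theta_j)$ lies in $\mathbb U$, and
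$$
\tilde u=2\theta_j(u^\dagger-\bar u)+\theta_j(\bar f-\bar u)\in3\theta_j(\mathbb U-\bar u). \qquad∎
$$

## 5 Tracking for Arbitrary Inertia

Lemma 4 provides authority in all directions near $\theta\zeta$. The following maneuver brings the rotational and motor states there.

**Lemma 5.** *Let $d=0$ and $0<\theta\le1$. From every initial state with $f(0)\in\mathbb U$, there are commands satisfying (2), a clock and a time $t_1$ at which the $\xi$-, $\omega$- and $f$-components of $\tilde x-\theta\zeta$ have norm at most $C\theta^2$. For fixed $\theta$, the time $t_1$ and the error on $[0,t_1]$ are bounded uniformly over $\mathcal R$ and over bounded sets of initial errors.*

**Proof.** See Appendix B. ∎

Given a disturbance bound $\delta\ge0$, the predictive law measures $r_j=\tilde x(jL)-\theta_j\zeta(jL)$ at the start of each window. It then applies (7) with
$$
b_j=-\Phi_jr_j,\qquad \theta_{j+1}=\max\{(1-\varsigma)\theta_j,\ K_1\delta\}. \tag{9}
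$$

**Theorem 1.** *For every vehicle as in Section 3 and every class $\mathcal R$, there are positive constants $K,K_1,\gamma,c_1,\theta^*$ such that the following hold for every reference in $\mathcal R$.*

*(a) Let $0<\theta_0\le\theta^*$, $\|\tilde x(0)-\theta_0\zeta(0)\|\le c_1\theta_0$, and $\|d\|_\infty\le\delta\le\theta_0/K_1$. Then the law (7), (9) satisfies (2), and*
$$
\|\tilde x(t)\|+a(t)\le K\big(\theta_0\mathrm e^{-\gamma t}+\delta\big).
$$

*(b) Combined with a start-up of finite duration, this law solves Problem 1.*

**Proof.** (a) Choose $c_1\le1$ such that $c_1\|\Phi_j\|\le c_0$ for all windows. We show by induction that $\|r_j\|\le c_1\theta_j$.

If this holds at $j$, Lemma 4 applies, and (2) holds for $\theta^*\le1/3$. Taking $K_1\ge1$ and $\theta^*$ small, Gronwall's inequality gives $\|\tilde x\|\le C\theta_j$ throughout the window. The linear prediction of $r_{j+1}$ is zero. Comparing (4) with (5) therefore gives
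$$
\|r_{j+1}\|\le C_1(\theta_j^2+\delta).
$$
Choose $\theta^*\le c_1/(4C_1)$ and $K_1\ge2C_1/c_1$. Since $\theta_{j+1}\ge\max\{\theta_j/2,K_1\delta\}$, the right side is at most $c_1\theta_{j+1}$, which closes the induction. The estimate follows from $\theta_j\le(1-\varsigma)^j\theta_0+K_1\delta$ and $s\ge t/2$.

(b) Apply Lemma 5 with $\theta_0\le\theta^*$ so small that $C\theta_0^2\le c_1\theta_0$. Restart the windows at the current clock value, with $\zeta$ constructed for the shifted reference. This leaves the rotational and motor components of $\zeta$ unchanged.

To remove the translational error, introduce an offset with
$$
\dot o_p=o_v,\qquad \dot o_v=-Do_v+d_o . \tag{10}
$$
The state with $(p,v)$ replaced by $(p-o_p,v-o_v)$ satisfies (1) with $d_v=-d_o$. Initialize the offset so that the translational components of its residual vanish. By (F3), steer the offset to zero in finite time with $\|d_o\|\le\theta_0/K_1$.

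Meanwhile, apply (7), (9) to the modified state with $\delta=\theta_0/K_1$. This keeps $\theta_j=\theta_0$ and $\|r_j\|\le c_1\theta_0$. Once the offset has vanished, set $\delta=0$. By the argument in (a), $\tilde x$ and $a$ then decay exponentially. Finally, $0\le\frac d{dt}(t-s)\le a$. ∎

The theorem also bounds the cost of imposing a margin over an infinite flight.

**Corollary 1.** *For every reference in $\mathcal R$ and all sufficiently small $\epsilon>0$, there is an undisturbed solution with $u\in[f_{\min}+\epsilon,f_{\max}-\epsilon]^n$ and a clock such that $\|\tilde x(t)\|+a(t)\le C\epsilon$ for all $t\ge0$.*

**Proof.** Contract each command affinely from $\mathbb U$ onto the smaller box. This acts as a disturbance bounded by $\delta=C\epsilon$. Apply Theorem 1(a) with $\theta_0=K_1\delta$ and $\tilde x(0)=\theta_0\zeta(0)$. ∎

## 6 MPC Formulation

Theorem 1 does not give Lyapunov stability, since a small error outside the set in part (a) calls for the start-up maneuver. We now construct a feedback that handles small errors in every direction and needs no disturbance bound.

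The commands are parametrized by
$$
u_i(s)=\bar u_i(s)+\beta_i^+\big(f_{\max}-\bar u_i(s)\big)-\beta_i^-\big(\bar u_i(s)-f_{\min}\big). \tag{11}
$$
With $w=(\beta^+,\beta^-,a)$, the model (5) becomes $y'=Ay+Bw$. We hold $w$ constant on each clock interval $[kh,(k+1)h)$, which lasts $(1+a)h$ in physical time. Exact discretization gives matrices $A_k,B_k$ that depend only on the reference and $h$.

For $Q_y,Q_w\succ0$, consider
$$
\begin{aligned}
V_k(y)=\min\ &\sum_{i=0}^{N-1}\big(y_{i|k}^\top Q_yy_{i|k}+w_{i|k}^\top Q_ww_{i|k}\big)\\
\text{s.t. }\ &y_{0|k}=y,\quad y_{i+1|k}=A_{k+i}y_{i|k}+B_{k+i}w_{i|k},\\
&w_{i|k}\in[0,1]^{2n+1}.
\end{aligned}\tag{12}
$$
At sample $k$, the controller sets $y=\tilde x(kh)$ and applies the optimal $w_{0|k}$. The QP is strictly convex and always feasible.

### 6.1 Inter-sample constraint satisfaction

**Lemma 6.** *If $w\in[0,1]^{2n+1}$, then (11) satisfies (2) at all times. Conversely, every admissible input of size $\Gamma$ is produced by a measurable $w$ with values in $[0,\Gamma]^{2n+1}$.*

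**Proof.** Dropping the nonpositive correction in (11) gives $u_i\le f_{\max}$. Dropping the nonnegative one gives $u_i\ge f_{\min}$.

For the converse, write $\tilde u=\Gamma(u^\dagger-\bar u)$ with $u_i^\dagger=\alpha_if_{\max}+(1-\alpha_i)f_{\min}$ and $\alpha_i\in[0,1]$. Take $\beta_i^+=\Gamma\alpha_i$ and $\beta_i^-=\Gamma(1-\alpha_i)$. ∎

### 6.2 Stabilizability of the prediction model

The only source of exponential growth in (5) is the instability of rotation about the intermediate principal axis. The authority must be able to grow faster than this instability, which is ensured by the *gyroscopic condition*
$$
\chi\Omega^2\big(1+(\chi+c_E)t_m\Omega\big)<2\kappa,\qquad 3\chi\Omega t_m<1. \tag{13}
$$

If two principal moments agree, (13) holds for all $\Omega$, $\kappa$ and $t_m$. This covers the inertia of the high-fidelity example in [1]. The racing inertia used there, with moments $2.1$, $2.5$ and $4.3\ \mathrm{g\,m^2}$, has $\chi\approx0.28$. For $\Omega=15$ rad/s and $t_m=30$ ms, it satisfies (13) whenever $\kappa\ge50\ \mathrm{rad/s^2}$.

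**Lemma 7.** *Under (13), there are $L_1,\Gamma>0$ such that, for every reference in $\mathcal R$ and every $y(0)$ with $\|y(0)\|=1$, some admissible input of size $\Gamma$ gives $\|y(L_1)\|\le\frac14$ in (5).*

**Proof.** See Appendix C. ∎

**Lemma 8.** *Under (13), there is $h^*>0$ such that, for each $h\in(0,h^*]$ and all positive definite weights, there are $r_0,\Gamma_V>0$ with*
$$
V_k(y)\le\Gamma_V\|y\|^2\qquad\text{for }\|y\|\le r_0, \tag{14}
$$
*for all $k$, all $N$ and all references in $\mathcal R$.*

**Proof.** We claim that, for small $h$, every unit initial state can be brought to norm at most $1/2$ in $\lceil L_1/h\rceil$ samples, using held inputs in $[0,\Gamma]^{2n+1}$.

Otherwise, take counterexamples with $h_i\to0$. Along a subsequence, the initial states and the references converge. The matrices $A$ and $B$ then converge weak-$*$, because they are affine in $\bar u$ with coefficients continuous in $\bar x$.

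Lemmas 6 and 7 give an input $w$ for the limit problem. Extend it by zero after $L_1$, and let $w_i$ be its averages over the intervals of length $h_i$. Then $w_i\in[0,\Gamma]^{2n+1}$ and $w_i\to w$ in $L^1$. By (F1), the resulting final states have norm below $1/2$ for large $i$, a contradiction.

By homogeneity and shift invariance, any state $y$ can therefore be halved in $\lceil L_1/h\rceil$ samples with inputs in $[0,\Gamma\|y\|]^{2n+1}$. Repeating this is feasible in (12) for $\|y\|\le r_0=1/\Gamma$. Summing the geometrically decreasing costs gives (14). ∎

## 7 Stability of the Nonlinear Continuous-time System

**Theorem 2.** *Assume (13), and let $0<h\le h^*$ and $Q_y,Q_w\succ0$. For every sufficiently large $N$, there are $K,\gamma,\delta^*>0$ such that the following holds for every reference in $\mathcal R$. The MPC (11), (12) applied to (1) satisfies (2), and*
$$
\|\tilde x(t)\|+a(t)\le K\big(\mathrm e^{-\gamma t}\|\tilde x(0)\|+\|d\|_\infty\big) \tag{15}
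$$
*whenever $\|\tilde x(0)\|\le\delta^*$ and $\|d\|_\infty\le\delta^*$.*

**Proof.** Let $q_0=\lambda_{\min}(Q_y)$ and $N\ge1+2\Gamma_V^2/q_0^2$. Suppose that $V_k(y)\le q_0r_0^2$. Then all optimal predicted states $y_{i|k}$ with $i<N$ have norm at most $r_0$. Moreover, some $i\in\{1,\dots,N-1\}$ satisfies $q_0\|y_{i|k}\|^2\le V_k(y)/(N-1)$.

Starting from $y_{1|k}$, follow the old plan up to this index and then use (14). Since $q_0\|y\|^2\ge q_0V_k(y)/\Gamma_V$, we obtain
$$
V_{k+1}(y_{1|k})\le V_k(y)-q_0\|y\|^2+\Gamma_V\|y_{i|k}\|^2\le\sigma^2V_k(y),
$$
where $\sigma^2=1-q_0/(2\Gamma_V)$.

The function $W_k=\sqrt{V_k}$ is convex, because it is the minimum over a convex set of a norm of a linear function of $y$ and the inputs. By (14), it lies between $0$ and $\sqrt{\Gamma_V}\,r_0$ on the ball of radius $r_0$. It is therefore Lipschitz with constant $2\sqrt{\Gamma_V}$ on the ball of radius $r_0/2$.

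Write $\tilde x_k=\tilde x(kh)$. Bound (14) also gives $\|w_{0|k}\|\le C\|\tilde x_k\|$. For small $\tilde x_k$ and $d$, equation (4) and Gronwall's inequality yield
$$
\|\tilde x_{k+1}-y_{1|k}\|\le C\big(\|\tilde x_k\|^2+\|d\|_\infty\big).
$$
Consequently,
$$
W_{k+1}(\tilde x_{k+1})\le\sigma W_k(\tilde x_k)+C\big(W_k(\tilde x_k)^2+\|d\|_\infty\big).
$$

Choose $W^*$ so small that these estimates apply for $W_k\le W^*$ and that $CW^*\le(1-\sigma)/2$. For small $\delta^*$, the inequality $W_k(\tilde x_k)\le W^*$ holds initially and is preserved. Thus
$$
W_{k+1}(\tilde x_{k+1})\le\tfrac{1+\sigma}2W_k(\tilde x_k)+C\|d\|_\infty .
$$
This proves (15) at the samples. Between samples, $\|\tilde x\|+a\le C(\|\tilde x_k\|+\|d\|_\infty)$, and $s\ge t/2$ converts the rate to physical time. Lemma 6 gives (2). ∎

**Corollary 2.** *Under the assumptions of Theorem 2 and with $d=0$, the MPC combined with a start-up maneuver solves Problem 1, and*
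$$
\|\tilde x(t)\|\le\bar K(\|\tilde x(0)\|)\,\mathrm e^{-\gamma t}\|\tilde x(0)\|,\qquad \Delta\le\bar K(\|\tilde x(0)\|)\,\|\tilde x(0)\|
$$
*for a nondecreasing function $\bar K$ common to all references in $\mathcal R$. In particular, the tracking error is uniformly globally asymptotically stable.*

**Proof.** If $\|\tilde x(0)\|\le\delta^*$, use the MPC directly and integrate (15) to bound $\Delta$.

Otherwise, use Lemma 5 and the offset (10) as in Theorem 1(b), and apply the MPC to the modified state. Choose $\theta$ and the bound on $d_o$ so small that (15) keeps its error below $\delta^*$. When the offset has vanished, (15) applies with $d=0$. The duration and the peak error of the preceding phases are bounded on bounded sets of initial errors. Since $\|\tilde x(0)\|>\delta^*$, these bounds can be absorbed into $\bar K$. ∎

**Remark 1.** Let $\Psi(v,R,\omega)$ be a fixed smooth force and torque, such as body-frame drag or the aerodynamic torques of [1]. Add $\varepsilon\Psi$ to (1), and use it in both the reference and the linearization. Then Theorem 2 remains valid for sufficiently small $|\varepsilon|$, possibly with a smaller $h^*$. To see this, also let $\varepsilon_i\to0$ in the proof of Lemma 8. The limit reference lies in $\mathcal R$, and the remaining arguments are unchanged. We do not claim Corollary 2 for this perturbed model.

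## 8 Analytical Case Studies

Consider an X-shaped quadcopter with $t_m=0$, $f_{\min}=0$ and $T_{\max}=4f_{\max}>g$. Let $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1\le J_2<J_3$, and
$$
JG=\begin{bmatrix}\ell&\ell&-\ell&-\ell\\ \ell&-\ell&\ell&-\ell\\ c_\tau&-c_\tau&-c_\tau&c_\tau\end{bmatrix},\qquad \ell,c_\tau>0 .
$$
A *flight* is any solution with measurable $u\in\mathbb U$ and $a\in[0,1]$, so the bounds below also cover noncausal controllers. Put
$$
\mathcal E=\limsup_{s\to\infty}\|\tilde x(s)\|,\qquad a_{\rm av}=\liminf_{s\to\infty}\frac1s\int_0^sa(\tau)\,d\tau .
$$

**Theorem 3.** *For this vehicle, the following hold for $0<\delta\le1$.*

*(a) If $T_{\max}>\sqrt6\,g$, there is a periodic reference satisfying (3) such that, under the constant disturbance $d_\omega=-\delta e_1$, every flight satisfies $a_{\rm av}+\mathcal E^2\ge c\delta$.*

*(b) If $J_1=J_2$, there is a bounded reference with $m\equiv0$ and a disturbance of norm $\delta$ for which every flight satisfies $\mathcal E\ge c\sqrt\delta$.*

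*(c) Suppose that $J_1<J_2$, that $c_\tau\sqrt{\iota_1/\iota_3}/J_3<\ell/J_1$, and that $T_{\max}/g$ is sufficiently large. For the reference in (a) and $d=0$, there are arbitrarily small initial errors from which every flight satisfies $\sup_s\|\tilde x(s)\|\ge c\|\tilde x(0)\|^{1/2}$.*

By (a), keeping to the schedule forces an error of order at least $\sqrt\delta$, while an error of order $\delta$ forces a loss of speed of order $\delta$. The order of that loss in Theorems 1 and 2 is therefore optimal. Part (b) shows that (3) cannot be omitted, and part (c) shows that (13) cannot be omitted from Theorem 2.

**Proof.** Each case uses a bounded solution $\lambda$ of the adjoint equations (A.1) in Appendix A, with constant $q$ and $\pi=Dq$. The reference command will be a vertex of $\mathbb U$, and $\psi=B_u^\top\lambda$ will satisfy
$$
\psi^\top(u-\bar u)\le-c\|\lambda\|\,\|u-\bar u\|\qquad\text{for all }u\in\mathbb U. \tag{16}
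$$
This absorbs the term $\|\tilde x\|\|\tilde u\|$ in (4). Hence there is $\epsilon_1>0$ such that, while $\|\tilde x\|\le\epsilon_1$,
$$
(\lambda^\top\tilde x)'\le aH+(1+a)\nu^\top d_\omega+C\|\lambda\|\,\|\tilde x\|(\|\tilde x\|+a), \tag{17}
$$
where
$$
H=q^\top(\bar T\bar z-ge_3)+\mu^\top\bar R\bar\omega+\nu^\top\bar\omega'.
$$
In all three cases $\|\bar\omega\|$ is a positive constant. Since $(\xi^\top\bar R\bar\omega)'=a\|\bar\omega\|^2+O(\|\tilde x\|)$, small errors also satisfy
$$
\int_s^{s+1}a\,d\tau\le C\sup_{[s,s+1]}\|\tilde x\|. \tag{18}
$$
We may assume $\mathcal E<\epsilon_1$ in (a) and (b), and $\sup\|\tilde x\|<\epsilon_1$ in (c). Otherwise the claims are immediate.

*(a) A spin on two rotors.* Take $\bar u=f_{\max}(1,1,0,0)$, so that $\bar T=T_{\max}/2$ and $m=f_{\max}/2$. Define $\vartheta\in(0,\pi/2)$ and $\varpi>0$ by
$$
\bar T\cos\vartheta=g,\qquad (J_3-J_2)\varpi^2\sin\vartheta\cos\vartheta=\ell\bar T .
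$$
Let the vehicle rotate about the vertical at rate $\varpi$, with $\bar R^\top e_3=(0,\sin\vartheta,\cos\vartheta)$. Then $\bar\omega=\varpi\bar R^\top e_3$ is constant and satisfies (1). The force $ge_3-\bar T\bar z$ is horizontal and rotates at rate $\varpi$, so $(\bar p,\bar v)$ can be chosen periodic.

Substitution shows that (A.1) is solved by
$$
q=\frac{\ell(1-\cot^2\vartheta)}{\cos\vartheta}e_3,\qquad
\mu=(J_3-J_2)\varpi\bar R\,(0,\cos\vartheta,\sin\vartheta)^\top,\qquad \nu=J_1e_1 .
$$
This gives $\psi_1=\psi_2=\ell(2-\cot^2\vartheta)$ and $\psi_3=\psi_4=-\ell\cot^2\vartheta$. The inequality $T_{\max}>\sqrt6g$ is equivalent to $\cot^2\vartheta<2$, so (16) holds. Averaging (17) gives $J_1\delta\le C(a_{\rm av}+\mathcal E^2)$.

*(b) Free precession at full thrust.* Take $\bar u=f_{\max}\mathbf 1$ and the torque-free motion with angular momentum $J_1\varpi e_3$ and $e_3^\top\bar z=\cos\vartheta=g/T_{\max}$. Then $\bar z'=\varpi e_3\times\bar z$ and $\bar\omega_1^2+\bar\omega_2^2=\varpi^2\sin^2\vartheta$. As before, $(\bar p,\bar v)$ can be chosen periodic.

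A solution of (A.1) is
$$
q=e_3,\qquad \mu=\frac{T_{\max}}{\varpi}\bar z,\qquad
\nu=\frac{T_{\max}}{\iota_2\varpi^3\sin^2\vartheta}(\bar\omega_2,-\bar\omega_1,0)^\top .
$$
It has $H=0$ and constant $\|\nu\|>0$. Also, $\psi=\cos\vartheta\,\mathbf 1+O(\varpi^{-2})$, so (16) holds for large $\varpi$. Take $d_\omega=-\delta\nu/\|\nu\|$. Averaging (17) and using (18) gives $\delta\le C\mathcal E^2$.

*(c) The intermediate axis.* Use the reference of (a). As $T_{\max}/g\to\infty$, we have $\vartheta\to\pi/2$. Hence, for a large ratio, there is $\rho>0$ with
$$
\rho^2=\iota_1\iota_2\bar\omega_3^2+\iota_1\iota_3\bar\omega_2^2 .
$$
Then
$$
q=\mu=0,\qquad \nu=\mathrm e^{-\rho s}\big(1,\ \iota_1\bar\omega_3/\rho,\ \iota_1\bar\omega_2/\rho\big)^\top
$$
solves (A.1) with $H=0$. As the ratio grows, $\nu(0)$ tends to $(1,0,-\sqrt{\iota_1/\iota_3})$. The assumption on $c_\tau$ therefore gives $\psi=G^\top\nu$ the signs $(+,+,-,-)$, and (16) holds.

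Start from $\tilde x(0)=-\epsilon\lambda(0)/\|\lambda(0)\|$. Since $\lambda^\top\tilde x\to0$, integrating (17) and using (18) gives $\epsilon\le C\sup\|\tilde x\|^2$. ∎

## 9 Conclusion

For the model (1), bounded references satisfying (3) need no rotor margin if a delay is allowed. They can be tracked exponentially from every initial state, and after start-up a small disturbance of known size costs a proportional amount of accuracy and speed. Under the gyroscopic condition, a box-constrained QP also provides local exponential and input-to-state stability. The case studies show that the loss of speed has the best possible order.

The sampling period, the horizon and the tolerated disturbance level come from compactness arguments, and we have not estimated them numerically. The start-up is a planned maneuver that was analyzed without disturbances. Explicit tuning bounds, state constraints and large attitude-dependent aerodynamic forces remain open.

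## Appendix A. Proof of Lemma 3

Write a solution of $\lambda'=-A^\top\lambda$ as $\lambda=(-\pi,-q,\mu,\nu,\lambda_f)$, where $\pi,q,\mu,\nu\in\mathbb R^3$. From (5),
$$
\pi'=0,\quad q'=Dq-\pi,\quad \mu'=\bar T\,q\times\bar z,\quad \nu'=-\bar R^\top\mu-\partial E(\bar\omega)^\top\nu. \tag{A.1}
$$
Put $\psi=(q^\top\bar z)\mathbf 1+G^\top\nu$. If $t_m=0$, then $B_u^\top\lambda=\psi$. If $t_m>0$, then $B_u^\top\lambda=\lambda_f/t_m$ and $\lambda_f'=\lambda_f/t_m-\psi$.

Suppose the lemma fails. By shift invariance, there are references in $\mathcal R$ and adjoint solutions with $\|\lambda_i(L)\|=1$ such that
$$
\int_0^Lm_i\|B_{u,i}^\top\lambda_i\|^2ds\to0 .
$$
Pass to a subsequence along which the references converge, $\lambda_i\to\lambda\ne0$ uniformly by (F1), and $m_i\to m_\infty$ weak-$*$. The matrices $B_{u,i}$ converge uniformly. Moreover, $0\le m_\infty\le m$ and $\int_0^Lm_\infty\,ds\ge\epsilon_0$. Thus $B_u^\top\lambda=0$ on a set $Z$ of positive measure on which $m>0$.

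We have $\bar T>0$ almost everywhere on $Z$. Indeed, almost everywhere on $\{\bar T=0\}$, (F2) gives $\mathbf 1^\top\bar u=\bar T+t_m\bar T'=0$ when $t_m>0$. For $t_m=0$ the same conclusion is immediate. In both cases $m=0$ there.

The following implications hold almost everywhere on $Z$, by repeated use of (F2).

1. The equation $B_u^\top\lambda=0$ gives $\psi=0$, and also $\lambda_f=0$ if $t_m>0$.
2. Since $G\mathbf 1=0$ and $\operatorname{rank}G=3$, it follows that $q^\top\bar z=0$ and $\nu=0$.
3. The equation for $\nu$ gives $\mu=0$.
4. The equation for $\mu$ gives $q\times\bar z=0$, and hence $q=0$.
5. The equation for $q$ gives $\pi=0$.

Thus $\lambda$ vanishes at some time, and hence identically. This is a contradiction. ∎

## Appendix B. Proof of Lemma 5

Put $\alpha=Gf$. The rotational dynamics are $\dot\omega=E(\omega)+\alpha$ and $\alpha+t_m\dot\alpha=Gu$, where $Gu$ can take any value of norm at most $\kappa$.

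Suppose that the attitude follows a given trajectory at a smooth clock rate $\varrho(t)\in[0,1]$. Differentiation gives
$$
\begin{aligned}
\omega&=\varrho\bar\omega,\qquad \alpha=\varrho^2G\bar f+\dot\varrho\,\bar\omega,\\
Gu&=G\big(\varrho^3\bar u+(\varrho^2-\varrho^3)\bar f\big)+O(|\dot\varrho|+|\ddot\varrho|).
\end{aligned}\tag{B.1}
$$
All ramps below have $\dot\varrho=0$ at both ends, so the values of $\alpha$ match when $t_m>0$. The reference clock stays at zero during the first three steps.

1. If $t_m>0$, use $Gu=-\kappa\alpha/\|\alpha\|$ to bring $\alpha$ to zero in bounded time.

2. Apply (B.1) to the torque-free motion through the current state, whose angular velocity is bounded. Lower $\varrho$ from $1$ to $0$ slowly enough that $\|Gu\|\le\kappa$. This stops the rotation.

3. Rotate about a fixed axis to $\bar R(0)$, with a smooth rest-to-rest profile slow enough that $\|Gu\|\le\kappa$.

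4. Start the reference clock, and raise its rate slowly from $0$ to $1/(1+\theta)$. Use
$$
u=\varrho^3\bar u+(\varrho^2-\varrho^3)\bar f+(1-\varrho^2)u^\dagger .
$$
Since $1-\varrho^2$ is bounded below, a command $u^\dagger\in\mathbb U$ supplies the remainder in (B.1) if the ramp is slow enough. Then $u\in\mathbb U$ by convexity.

5. Keep $\varrho=1/(1+\theta)$. With $f_\theta=\varrho^2\bar f+(1-\varrho^2)\bar f^\circ$, apply
$$
u=(1-\varrho)f_\theta+\varrho\big(\varrho^2\bar u+(1-\varrho^2)\bar u^\circ\big)\in\mathbb U .
$$
This command satisfies (B.1). If $t_m>0$, it also gives $t_m\frac d{dt}(f-f_\theta)=-(f-f_\theta)$. Wait until $\|f-f_\theta\|\le\theta^2$.

At that time,
$$
\xi=0,\qquad \omega-\bar\omega=-\theta\bar\omega+O(\theta^2),\qquad f-\bar f=2\theta(\bar f^\circ-\bar f)+O(\theta^2),
$$
as required by (6). All durations can be bounded in terms of $\theta$ and a bound on $\|\omega(0)\|$. The thrust and the rate of change of $\|J\omega\|$ are bounded, so the error on $[0,t_1]$ is bounded as claimed. ∎

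## Appendix C. Proof of Lemma 7

We first align the angular velocity and the torque with the similarity direction, and then remove the remaining residual.

*Step 1.* By (13), choose $\gamma_1>\chi\Omega$ such that $3\gamma_1t_m<1$ and
$$
\kappa_1:=\kappa-\tfrac12\gamma_1\Omega\big(1+\gamma_1t_m+c_E\Omega t_m\big)>0 .
$$
For a large multiple $s_1$ of $L$, define
$$
\theta(s)=\frac{\cosh(\gamma_1s_1)}{\cosh(\gamma_1(s-s_1))},\qquad 0\le s\le s_1 .
$$
Then $\theta(0)=1$, $0\le\theta'\le\gamma_1\theta$, $|\theta''|\le\gamma_1^2\theta$ and $\theta'(s_1)=0$. On $[s_1-1,s_1]$ we also have $\theta\ge\frac12\mathrm e^{\gamma_1(s_1-1)}$.

Apply $a=\theta$ and
$$
\tilde u=(\theta-3t_m\theta')(\bar f-\bar u)+(2\theta+3t_m\theta')(u^\dagger-\bar u),
$$
where $u^\dagger$ satisfies
$$
(2\theta+3t_m\theta')\,Gu^\dagger=-(\theta'+t_m\theta'')\bar\omega-t_m\theta'E(\bar\omega)+\eta .
$$
If $\|\eta\|\le2\kappa_1\theta$, then $\|Gu^\dagger\|\le\kappa$, so we can take $u^\dagger\in\mathbb U$. The two coefficients in $\tilde u$ are nonnegative and sum to $3\theta$. Hence the input is admissible of size $3\theta(s_1)$.

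Define
$$
z_1=y_\omega+\theta\bar\omega,\qquad z_2=Gy_f+2\theta G\bar f+\theta'\bar\omega .
$$
Substituting into (5), with $\bar\omega'=E(\bar\omega)+G\bar f$ and $t_m\bar f'=\bar u-\bar f$, gives
$$
z_1'=\partial E(\bar\omega)z_1+z_2,\qquad t_mz_2'=\eta-z_2 .
$$
For $t_m=0$, the second equation reads $z_2=\eta$.

Let $(z_1^0,z_2^0)$ be the solution with $\eta=0$. By Lemma 1 and variation of constants, its norm is at most $C(1+s)\mathrm e^{\chi\Omega s}$, with $C$ independent of $s_1$. Let $\varphi$ be a smooth cutoff of fixed shape, equal to $1$ up to $s_1-1$ and to $0$ near $s_1$. Then
$$
z_1=\varphi z_1^0,\qquad z_2=\varphi z_2^0+\varphi'z_1^0
$$
is the solution for $\eta=z_2+t_mz_2'$. This input is supported in $[s_1-1,s_1]$ and satisfies
$$
\|\eta\|\le C(1+s_1)\mathrm e^{\chi\Omega s_1}.
$$
Since $\gamma_1>\chi\Omega$, we can fix $s_1$, uniformly over $\mathcal R$, so that $\|\eta\|\le2\kappa_1\theta$.

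At $s_1$, the residual $r=y-\theta\zeta$ has norm at most $C$. Because $z_1$, $z_2$ and $\theta'$ vanish there, it satisfies $r_\omega=0$, and also $Gr_f=0$ if $t_m>0$.

*Step 2.* The homogeneous dynamics of (5) preserve these conditions. Along them, $r_R$ is constant, $r_f$ decays, $r_v$ grows at most linearly and $r_p$ grows at most quadratically.

Starting with $\theta_j=\theta(s_1)\ge1$ at $j=s_1/L$, apply Lemma 4 with $b_j=0$ and $\theta_{j+1}=(1+\varsigma)\theta_j$. Then $\|\Phi_jr_j\|\le C(1+j)^2$, while $\theta_j$ grows geometrically. After a fixed number of windows, $\|\Phi_jr_j\|\le c_0\theta_j$. In that window, take $b_j=-\Phi_jr_j$, which makes the residual zero.

From then on, take $b_j=0$ and $\theta_{j+1}=(1-\varsigma)\theta_j$, so that $y(jL)=\theta_j\zeta(jL)$. After another fixed number of windows, this has norm at most $1/4$. Let $L_1$ be the total duration, and let $\Gamma$ be three times the largest $\theta_j$ used. Both are independent of the reference and of $y(0)$. ∎
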